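# Multi-Sequence Stochastic Approximation Without Fixed Point Smoothness Can Be Chaotic: A Sharp Threshold and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wu, Ma and Ling proved that multi-sequence stochastic approximation (MSSA) with strongly monotone Lipschitz operators has mean square error $\tilde O(K^{-1})$ after $K$ iterations, even when its fixed points are not smooth. This matches the single-sequence method. That method has a stronger property: runs with common noise contract, so altering one sample moves the output by only $\tilde O(K^{-1})$. We determine how far this property extends to MSSA. We construct a system in which a polynomially small change of one sample moves the output by $\tilde\Theta(K^{-1/2})$, the order of the entire error. For additive isotropic Gaussian noise, we locate the boundary between the two behaviors up to a constant factor. With noiseless secondary operators in dimension $d$, worst-case stability requires a step size ratio of order $d$, although a constant ratio suffices for convergence. With comparable noise on all sequences, no ratio suffices. Smoothness removes the obstruction. In particular, the high-order assumption that is unnecessary for the convergence of the bilevel algorithm SOBA cannot be dropped for its stability.

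## I. Introduction

Single-sequence stochastic approximation (SSSA) solves $V(x)=0$ from noisy evaluations by the recursion $x^{k+1}=x^k-\alpha(V(x^k)+\xi^k)$. If $V$ is strongly monotone and Lipschitz and $\alpha$ is small, each step is a contraction. This gives convergence. It also gives *stability*: two runs that see the same noise approach each other. Stability needs no differentiability of $V$. It underlies generalization bounds [4], steady-state theory [5], [6] and reproducibility guarantees [7].

In bilevel optimization and in momentum methods, $V$ is evaluated through auxiliary variables. Multi-sequence stochastic approximation (MSSA) updates a main variable $x\in\mathbb R^d$ together with secondary variables $y=(y_1,\dots,y_N)$:

$$
\begin{aligned}
y_n^{k+1}&=y_n^k-\beta\big(h_n(x^k,y_{1:n}^k)+\psi_n^k\big),\qquad n=1,\dots,N,\\
x^{k+1}&=x^k-\alpha\big(v(x^k,y^k)+\xi^k\big).
\end{aligned}\tag{1}
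$$

To measure its stability, let $x'^K$ be the output when one noise vector $\xi^j$ is replaced by $\xi^j+\zeta$ and everything else is kept. The *sensitivity* is

$$
S_K:=\max_{j<K}\ \sup_{\|\zeta\|\le1}\big(\mathbb E\|x'^K-x^K\|^2\big)^{1/2}.\tag{2}
$$

Taking $j=K-1$ shows that $S_K\ge\alpha$. For SSSA, equality holds.

**Related Works.** Shen and Chen [2] proved an $O(K^{-1})$ mean square error for single-timescale MSSA with smooth fixed points. Huang, Wu, Ma and Ling [1] obtained $\tilde O(K^{-1})$ with Lipschitz fixed points and step sizes of order $\log K/K$. Chandak [3] removed the logarithm for two sequences. Lower bounds on the error caused by nonlinear coupling appear in [8], [9]. These error bounds concern a single run. Through the triangle inequality, [1] gives only $S_K=\tilde O(K^{-1/2})$.

Contraction between runs is known for nonsmooth SSSA [6] and for linear two-timescale recursions [10]. The stability bounds of [11] for compositional methods contain the tracking error of the secondary sequence as an additive term. We know of no result that decides whether such a term is necessary for MSSA. This leads to the following question: *Can the convergence theorem of [1] be strengthened to a stability theorem?* We show that in general it cannot, and we determine when it can. Table I summarizes the results.

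**Table I.** Worst-case sensitivity for step sizes of order $\log K/K$. The parameter $R$ is defined in (5).

| | Setting | Smoothness assumed | Sensitivity |
|---|---|---|---|
| Classical | SSSA | No | $\tilde\Theta(K^{-1})$ |
| From [1] | MSSA | No | $\tilde O(K^{-1/2})$ |
| Theorem 3(b) | MSSA | Yes | $\tilde\Theta(K^{-1})$ |
| Theorem 3(a) | MSSA, $R\le c$ | No | $\tilde\Theta(K^{-1})$ |
| Theorems 1, 2 | MSSA, $R\ge1$ | No | $\tilde\Theta(K^{-1/2})$ |

**Our contributions.**

**C1)** We construct a system with $N=2$ whose sensitivity is $\tilde\Theta(K^{-1/2})$. Each operator has condition number one in its own variable, the main operator is linear, and the only nonlinearity is one Lipschitz fixed point. The large deviation between the two runs occurs with constant probability.

**C2)** We prove a matching positive result. If the mean square tracking error is small compared with the variance of the main sequence in every direction, MSSA contracts in mean square without any smoothness. The constants do not depend on the dimension.

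**C3)** We examine the two applications in [1]. SOBA [12] can be unstable once high-order Lipschitz continuity is dropped. Distributed momentum with additive noise remains stable.

**Notation.** We write $y_{1:n}=(y_1,\dots,y_n)$ and $z=(x,y)$, and we stack the $h_n$ and $\psi_n$ into $h$ and $\psi$. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. For two runs, $\delta x^k=x'^k-x^k$, and similarly for other variables. Sines and cosines act coordinatewise. The constants $c,C>0$ may change between lines and depend only on $N,\mu,\ell$. Subscripts, as in $C_p$ and $C_\tau$, show further dependence. In the lower bounds, all constants are absolute.

## II. Finite-Time Stability of MSSA

**Assumption 1 (Lipschitz continuity).** The operators $v,h_1,\dots,h_N$ are $\ell$-Lipschitz.

**Assumption 2 (Strong monotonicity).** Each $h_n$ is $\mu$-strongly monotone in $y_n$. The reduced operator $V(x):=v(x,y^\diamond(x))$ is $\mu$-strongly monotone, where $y^\diamond(x)$ solves $h(x,y)=0$.

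By [1, Lemma 1], each equation $h_n=0$ has a unique solution $y_n^*(x,y_{1:n-1})$, called its *fixed point*, and this map is $C$-Lipschitz. Hence $y^\diamond$ and $V$ are well defined and $C$-Lipschitz. We translate the solution of $v=0$, $h=0$ to the origin.

**Assumption 3 (Noise and initialization).** The sequences $\{\xi^k\}$ and $\{\psi^k\}$ are independent of each other, and each is i.i.d. centered Gaussian. The covariance $\Sigma$ of $\xi^k$ has trace $\sigma_x^2\le1$ and least eigenvalue $\lambda$. Moreover, $\mathbb E\|\psi^k\|^2=\sigma_y^2\le1$, and $z^0$ is deterministic with $\|z^0\|\le1$.

**Remark 1.** These assumptions imply Assumptions 1–5 of [1], so our lower bounds apply to the class studied there. We require monotonicity of $V$ between arbitrary points because otherwise even SSSA need not contract. Secondary step sizes in fixed proportion can be absorbed by rescaling $h_n$ and $\psi_n$.

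Put $\rho:=\alpha/\beta$. Throughout, for sufficiently small $c$ and sufficiently large $C$, we assume

$$
\beta\le c,\qquad \rho\le c,\qquad \alpha K\ge C\log(1/\alpha).\tag{3}
$$

For large $K$, this includes the single-timescale choice

$$
\alpha=A\log K/K,\qquad \beta=\alpha/\rho,\qquad A\ge C\text{ and }\rho\le c\text{ fixed}.\tag{4}
$$

The results depend on two quantities:

$$
w^2:=\frac{\alpha^2\sigma_x^2}{\beta}+\beta\sigma_y^2,\qquad R:=\frac{w^2}{\alpha\lambda}.\tag{5}
$$

Under (4), $R$ does not depend on $K$.

### A. Challenges in Analyzing Stability

Write $v(z)=V(x)+r(z)$. The main sequence is then SSSA perturbed by the residual $r$, which has size $O(w)$ after a transient. This is enough for convergence. Stability also needs the difference of the residuals in two runs to be small relative to the distance between the runs. A Lipschitz function of size $w$ can have slopes of order one at all scales below $w$, so its size gives no such control.

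The main noise acts in the opposite direction. In $1/\alpha$ steps it spreads $x$ over a distance of order at least $\sqrt{\alpha\lambda}$ in every direction, and it averages out finer structure. The parameter $R$ is the squared ratio of these two lengths.

### B. Analysis for Secondary Sequences

Let $|y|:=\sum_n(1+4\ell/\mu)^{N-n}\|y_n\|$ and $L:=16\ell/\mu$. We define the tracking error, a measure of size and a distance by

$$
\begin{gathered}
T(z):=|y-y^\diamond(x)|,\qquad U(z):=\|x\|+L\rho\,T(z),\\
D(z,z'):=\|x-x'\|+L\rho\,|y-y'|.
\end{gathered}\tag{6}
$$

Note that $\|r(z)\|\le\ell T(z)$.

**Lemma 1 (Moments of one run).** Under Assumptions 1–3, for every $p\ge2$ and every deterministic $z^0$, not necessarily in the unit ball,

$$
\|U(z^k)\|_p\le e^{-\mu\alpha k/4}U(z^0)+C_p\,w/\rho,\tag{7}
$$

$$
\|T(z^k)\|_2\le C\big(e^{-c\beta k}T(z^0)+\rho e^{-c\alpha k}U(z^0)+w\big).\tag{8}
$$

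This is a higher-moment form of the convergence result in [1]. We prove it with the noise-averaging device of [3]. It yields a stability bound of the type found in [11].

**Theorem 1.** Under Assumptions 1–3, $S_K\le C(w+\alpha)$.

### C. Analysis Above the Threshold

We first construct a vector field that separates nearby trajectories despite damping, nondegenerate noise, lag and occasional interruptions.

**Lemma 2 (A chaotic recursion).** There are constants $\gamma,\eta,\theta>0$ and a positive definite $Q\in\mathbb R^{128\times128}$ with unit diagonal such that $G(u):=\gamma Q\sin(\gamma^2u)$ has the following property.

Let $k_0\le2K/3$. Let $G_0,G_1,\dots$ be deterministic maps whose supremum norms and Lipschitz constants do not exceed those of $G$. Suppose that

$$
\#\{i:\ k\le i<K,\ G_i\ne G\}\le\eta(K-k)\qquad\text{for all }k_0\le k<K.\tag{9}
$$

With i.i.d. standard Gaussian $Z^k$ and zero initial state, run

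$$
\begin{gathered}
u^{k+1}=(1-\alpha)u^k+\alpha q^k+\sqrt{2\alpha}\,Z^k,\\
\text{where either}\quad q^k=G_k(u^k)\quad\text{or}\quad q^{k+1}=(1-\beta)q^k+(\beta-\alpha)G_k(u^k).
\end{gathered}\tag{10}
$$

In a second run with the same noise, displace $u^{k_0}$ by a deterministic vector of norm at least $e^{-2\alpha K}$. Then $\mathbb E\|\delta u^K\|^{-\theta}\le C$.

The choice of $Q$ is inspired by the fact that isotropic Brownian gradient flows have a positive Lyapunov exponent in dimensions above four [13]. The proof uses perturbed test functions [14] and a negative power of the separation, as in [15].

To place $G$ inside MSSA, split $x=(x_0,x_1,\dots,x_J)$ with $x_1,\dots,x_J\in\mathbb R^{128}$, and set

$$
\begin{gathered}
v=x-(0,y_2),\qquad h_1=y_1-x_0,\qquad h_2=y_2-y_2^*(x,y_1),\\
y_2^*(x,y_1)=(1-\rho)\min\Big\{1,\frac{\|y_1-x_0\|}{\vartheta}\Big\}\big(sG(x_i/s)\big)_{i=1}^J.
\end{gathered}\tag{11}
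$$

The parameters $J,s,\vartheta$ are chosen in Appendix C. If $y_1$ tracked $x_0$ exactly, $y_2^*$ would vanish. Hence $V(x)=x$. In an actual run, the tracking error keeps $G$ switched on most of the time.

**Theorem 2.** Let $d\ge256$, $\Sigma=\lambda I_d$ with $\lambda>0$, and $R\ge1$. There is a system of the form (11), started at its solution, that satisfies Assumptions 1–3 with $\mu=1$ and an absolute constant $\ell$, and has the following property. For $j=\lfloor K/2\rfloor$ and every $\zeta$ in a suitable direction with $e^{-\alpha K}\le\|\zeta\|\le1$,

$$
\mathbb P\Big(\|x'^K-x^K\|\ge c\min\{w,\sigma_x\sqrt\alpha\}\Big)\ge\frac14.\tag{12}
$$

Under (4), the map $y_2^*$ can be modified so that one system, independent of $K$, satisfies (12) for infinitely many $K$.

Under (4), a change of size $K^{-A}$ in one sample therefore moves the output by order $\sqrt{\log K/K}$. Both runs still converge at the rate proved in [1].

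### D. Analysis Below the Threshold

The difference of the residuals need not be small along each path. Over a short time window, however, only its mean affects the squared distance to first order. The next lemma bounds that mean, using either noise or smoothness.

**Lemma 3 (Mean response of the residual).** Let Assumptions 1–3 hold, together with one of the following conditions:

(a) $\lambda>0$. In this case put $\kappa:=\rho/\sqrt{\alpha\lambda}$.

(b) The Jacobians of $v,h_1,\dots,h_N$ are $H$-Lipschitz. In this case put $\kappa:=H/\rho$.

Let $\sqrt\alpha\le\tau\le1$. Start two runs with common noise from arbitrary states $z=(x,y)$ and $z'=(x+\delta,y)$. If $3\tau^2\le\alpha k\le2$, then

$$
\big\|\mathbb E[r(z'^k)-r(z^k)]\big\|\le C_\tau\Big(\rho+\kappa\big(U(z)+U(z')+w/\rho\big)\Big)\|\delta\|.\tag{13}
$$

Case (a) is a form of regularization by noise [16]. Its proof shifts the noise to steer one run onto the other. We borrow this idea, and the weighted distance used for the next theorem, from the ergodic theory of stochastic equations [17].

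**Theorem 3.** Let Assumptions 1–3 hold. Suppose that either

(a) $R\le c$ and $\alpha\le\lambda$, or

(b) the Jacobians of $v,h_1,\dots,h_N$ are $H$-Lipschitz and $H(w+\alpha)\le c\rho^2$.

Then $S_K\le C\alpha$. Moreover, there is $p=p(N,\mu,\ell)$ such that two runs with common noise, started from arbitrary states $z,z'$, satisfy

$$
\mathbb E D(z^k,z'^k)^2\le Ce^{-c\alpha k}D(z,z')^2\big[1+\kappa^p(U(z)+U(z'))^p\big].\tag{14}
$$

**Remark 2 (The role of fixed point smoothness).** Under (4), the inequality in (b) holds for all large $K$, whatever the value of $R$. When $v$ is linear and $h_n=y_n-y_n^*$, as in (11), smoothness of the operators is exactly smoothness of the fixed points. For these systems, the assumption removed in [1] thus separates sensitivity $\tilde\Theta(K^{-1})$ from $\tilde\Theta(K^{-1/2})$. In general $v$ must also be constrained, since the example in Section III places $G$ directly in $v$.

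Theorems 1–3 give the threshold. For $N>2$, the lower bound follows by appending operators $h_n=y_n$.

**Corollary 1.** Fix $N\ge2$, $\mu=1$, a sufficiently large $\ell$, $d\ge256$, $\Sigma=(\sigma_x^2/d)I_d\ne0$ and $\sigma_y$. Use the step sizes (4). Then

$$
R=d\Big(\rho+\frac{\sigma_y^2}{\rho\,\sigma_x^2}\Big).
$$

As $K\to\infty$, the supremum of $S_K$ over systems satisfying Assumptions 1–3 is

$$
\Theta\Big(\frac{\log K}{K}\Big)\quad\text{if }R\le c,\qquad\qquad
\Theta\Big(\sqrt{\frac{\log K}{K}}\Big)\quad\text{if }R\ge1.
$$

If $1\le R\le d$, this supremum lies between $cw$ and $Cw$ for all large $K$.

**Remark 3.** If $\sigma_y=0$, then $R=d\alpha/\beta$. A ratio $\beta/\alpha$ of order at least $d$ is then necessary and sufficient for worst-case stability. If $\sigma_y\ge\sigma_x/(2d)$, then $R\ge1$ for every ratio. Theorem 2 then applies to all step sizes satisfying (3), including two-timescale choices.

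## III. Application to Bilevel Optimization

Consider minimizing $F(x)=f(x,y_1^*(x))$, where $y_1^*(x)$ minimizes the strongly convex function $g(x,\cdot)$. SOBA [12] is the instance of (1) with

$$
h_1=\nabla_{y_1}g,\qquad h_2=\nabla_{y_1}f+\nabla^2_{y_1y_1}g\;y_2,\qquad v=\nabla_xf+\nabla^2_{xy_1}g\;y_2,
$$

and its reduced operator is $V=\nabla F$. The analysis in [12] assumes that $\nabla^2f$ and $\nabla^3g$ are Lipschitz. Corollary 1 of [1] shows that the convergence rate does not need these assumptions. Stability behaves differently, even when $g$ is quadratic.

**Corollary 2.** Let $g$ be quadratic, $\nabla f$ Lipschitz and $F$ strongly convex. Run SOBA under Assumption 3 with the step sizes (4).

(i) If $\nabla^2f$ is $H$-Lipschitz for a fixed $H$, then $S_K=\Theta(\log K/K)$.

(ii) For each large $K$, there is such a problem with $S_K=\Theta(\sqrt{\log K/K})$. It has $x\in\mathbb R^{128}$, $y_1\in\mathbb R$, $g=y_1^2/2$, $F=\|x\|^2/2$ and a fixed nonsingular $\Sigma$. Both $|\nabla_{y_1}f|$ and $\|\nabla^2f\|$ are bounded by an absolute constant.

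**Remark 4.** The problem in (ii) meets conditions (a)–(d) of [1, Lemma 5] with absolute constants, provided Lipschitz continuity of $f$ is understood in the variable $y_1$. Only that form is used in [1], and joint Lipschitz continuity would contradict strong convexity of $F$.

## IV. Application to Distributed Learning With Momentum

Let $F=\frac1N\sum_nf_n$ be $\mu$-strongly convex, and let each $\nabla f_n$ be $\ell$-Lipschitz. The distributed method of [1, Section IV] has

$$
h_n=y_n-\nabla f_n(x),\qquad v=\frac1N\sum_ny_n.
$$

We consider it with additive gradient and transmission noise. Compression errors that depend on the transmitted vector are not covered.

**Proposition 1.** If $\beta\le1$ and $\rho\le\mu/(4\ell^2)$, then $\|x'^K-x^K\|\le2\alpha$ for every noise realization, every $j$ and every $\|\zeta\|\le1$.

The proof is the usual change of variables for momentum methods. We include the result for contrast. Here too $v$ is linear and the fixed points need not be smooth, but no secondary sequence depends on another. In (11), that dependence produces the instability.

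## V. Conclusions

Without fixed point smoothness, MSSA keeps the convergence rate of SSSA but can lose its stability. For isotropic Gaussian noise, the worst case is decided by comparing the tracking error with the fluctuation of the main sequence in one direction. Above this threshold, the sensitivity bound implied by [1] has the best possible order in $K$. Below it, the single-sequence order is recovered.

We have not optimized constants or identified the exact transition within $c<R<1$. For $R>d$, our bounds agree in $K$ but differ by a factor $\sqrt{R/d}$. Theorems 1 and 3 are proved only for additive Gaussian noise and constant step sizes.

## Appendix A: Proof of Lemma 1 and Theorem 1

Expanding squares shows that $y_n\mapsto y_n-\beta h_n$ is $(1-\mu\beta/2)$-Lipschitz and that $x\mapsto x-\alpha V(x)$ is $(1-\mu\alpha/2)$-Lipschitz. The weights $c_n=(1+4\ell/\mu)^{N-n}$ satisfy $\ell\sum_{n>i}c_n\le\mu c_i/4$. Hence $Y(x,y):=y-\beta h(x,y)$ obeys

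$$
|Y(x,y)-Y(x',y')|\le(1-\mu\beta/4)|y-y'|+C\beta\|x-x'\|.\tag{15}
$$

Starting from zero, define

$$
a^{k+1}=(1-\beta)a^k-\alpha\xi^k,\qquad b^{k+1}=(1-\beta)b^k-\beta\psi^k,\qquad o^{k+1}=(1-\alpha)o^k-\alpha\xi^k.
$$

These are centered Gaussian vectors. Their second moments are at most $\alpha^2\sigma_x^2/\beta$, $\beta\sigma_y^2$ and $\alpha\sigma_x^2$, respectively. With $\nu^k=\|a^k\|+\|b^k\|$, it follows that

$$
\|\nu^k\|_p+\rho\|o^k\|_p\le C_pw.\tag{16}
$$

Put $\tilde z^k=(x^k-a^k,\,y^k-b^k)$ and $\bar x^k=x^k-o^k$. The noise cancels in their recursions:

$$
\begin{gathered}
\tilde x^{k+1}=\tilde x^k-\alpha v(z^k)+\beta a^k,\qquad
\tilde y^{k+1}=\tilde y^k-\beta h(z^k)+\beta b^k,\\
\bar x^{k+1}=\bar x^k-\alpha v(z^k)+\alpha o^k.
\end{gathered}
$$

Let $\tilde T^k=T(\tilde z^k)$. Then $|\tilde T^k-T(z^k)|\le C\nu^k$ and $\|v(z^k)\|\le C(\|\bar x^k\|+\|o^k\|+\tilde T^k+\nu^k)$. Use (15), the identity $Y(x,y^\diamond(x))=y^\diamond(x)$ and the Lipschitz continuity of $y^\diamond$. For small $\rho$, we obtain

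$$
\tilde T^{k+1}\le(1-\mu\beta/8)\tilde T^k+C\alpha(\|\bar x^k\|+\|o^k\|)+C\beta\nu^k.\tag{17}
$$

The contraction of $x\mapsto x-\alpha V(x)$ gives

$$
\|\bar x^{k+1}\|\le(1-\mu\alpha/2)\|\bar x^k\|+\ell\alpha\tilde T^k+C\alpha(\|o^k\|+\nu^k).
$$

Since $L\rho\mu\beta/8=2\ell\alpha$, the quantity $\tilde U^k=\|\bar x^k\|+L\rho\tilde T^k$ satisfies

$$
\tilde U^{k+1}\le(1-\mu\alpha/4)\tilde U^k+C\alpha(\|o^k\|+\nu^k).
$$

We have $\tilde U^0=U(z^0)$ and $|\tilde U^k-U(z^k)|\le C(\|o^k\|+\nu^k)$. Thus (16) gives (7), both for $\tilde U^k$ and for $U(z^k)$. Substituting this bound for $\|\bar x^k\|_2$ in (17) and summing the geometric series gives (8).

For Theorem 1, Lemma 1 gives

$$
\|T(z^k)\|_2+\rho\|U(z^k)\|_2\le C(e^{-c\alpha k}+w).
$$

At time $j+1$, the second run differs only in $x$, and by at most $\alpha$. Applying (8) conditionally from that time gives $\|T(z'^k)\|_2\le C(e^{-c\alpha k}+w+\alpha)$. For $k>j$,

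$$
\|\delta x^{k+1}\|\le(1-\mu\alpha/2)\|\delta x^k\|+\ell\alpha\big(T(z^k)+T(z'^k)\big).
$$

Hence $\|\delta x^K\|_2\le C(e^{-c\alpha K}+w+\alpha)$. By (3), $e^{-c\alpha K}\le\alpha$. ∎

## Appendix B: Proof of Lemma 2

### A. The Matrix $Q$

Let $s_1,\dots,s_{128}$ enumerate $\{\pm7^{-1/2}\}^7$. For small $\epsilon>0$, let $Q$ be the Gram matrix of the linearly independent unit vectors

$$
a_i=(\sqrt{1-\epsilon^2}\,s_i,\ \epsilon e_i)\in\mathbb R^7\times\mathbb R^{128},
$$

where $e_i$ is the $i$th coordinate vector. For $\delta\ne0$, put $t_i=\delta_i^2/(\delta^\top Q^{-1}\delta)$. We claim that, for a constant $c_0>0$,

$$
\bar\Phi(\delta):=\frac12\sum_i(t_i-2t_i^2)\ge c_0.\tag{18}
$$

By homogeneity and compactness, it suffices to prove positivity. This is clear if every $t_i<1/2$.

Otherwise, normalize $\sum_i(Q^{-1}\delta)_ia_i$ to a unit vector $(e,e')\in\mathbb R^7\times\mathbb R^{128}$. Then

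$$
t_i=\langle a_i,(e,e')\rangle^2=\langle s_i,e\rangle^2+O(\epsilon).
$$

Since some $t_i\ge1/2$, we have $1/2\le\|e\|\le1$. The average of $\langle s_i,e\rangle^2$ over $i$ is $\|e\|^2/7$, and the average of $\langle s_i,e\rangle^4$ is at most $3\|e\|^4/49$. The average of $t_i-2t_i^2$ is therefore at least $1/196-O(\epsilon)$. This proves (18) for a small $\epsilon$, which we now fix.

### B. A Lyapunov Function for the Separation

In this subsection, constants do not depend on $\gamma$. On functions of $(u,\delta)$ with $\delta\ne0$, define

$$
\mathcal L=\Delta_u+\langle G(u),\nabla_u\rangle+\langle\nabla G(u)\delta,\nabla_\delta\rangle.
$$

In the variable $\varphi=\gamma^2u$, this is $\mathcal L=\gamma^4\Delta_\varphi+\gamma^3\mathcal A$, where

$$
\mathcal A=\langle Q\sin\varphi,\nabla_\varphi\rangle+\sum_i\delta_i\cos\varphi_i\,\langle Qe_i,\nabla_\delta\rangle.
$$

Let

$$
\Phi_0=\tfrac12\log(\delta^\top Q^{-1}\delta),\qquad \Phi_1=\mathcal A\Phi_0=\sum_it_i\cos\varphi_i.
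$$

Then $\Delta_\varphi\Phi_1=-\Phi_1$. Since $Q_{ii}=1$, we have $\delta_i\langle Qe_i,\nabla t_i\rangle=2t_i-2t_i^2$. When $\mathcal A\Phi_1$ is averaged over $\varphi\in[0,2\pi]^{128}$, only the terms with $\sin^2\varphi_i$ and $\cos^2\varphi_i$ remain. The average is

$$
\frac12\sum_i\big(-t_i+2t_i-2t_i^2\big)=\bar\Phi.
$$

Inverting the Laplacian term by term gives a trigonometric polynomial $\Phi_2$ with $\Delta_\varphi\Phi_2=\bar\Phi-\mathcal A\Phi_1$. Its coefficients are smooth and homogeneous of degree zero in $\delta$. For $\Phi=\Phi_0+\gamma^{-1}\Phi_1+\gamma^{-2}\Phi_2$, we get

$$
\mathcal L\Phi=\gamma^2\bar\Phi+\gamma\mathcal A\Phi_2\ge c_0\gamma^2-C\gamma,\qquad
\|\nabla_u\Phi\|\le C_1\gamma,\qquad
\langle\delta,\nabla_\delta\Phi\rangle=1.
$$

To handle the damping in (10), set

$$
\Psi_0=\sqrt{1+\|u\|^2},\qquad \Psi_1=\gamma^{-4}\langle G,\nabla\Psi_0\rangle.
$$

All derivatives of $\Psi_0$ are bounded, and $\Delta G=-\gamma^4G$. Thus $\nabla\Psi_1=O(1/\gamma)$ and $\Delta\Psi_1=-\langle G,\nabla\Psi_0\rangle+O(1/\gamma)$. Consequently $\mathcal L(\Psi_0+\Psi_1)=O(1)$.

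Define $\Theta=2C_1\gamma(\Psi_0+\Psi_1)-\Phi$ and $B_0=2C_1\gamma+1$. Then $\mathcal L\Theta\le-c_0\gamma^2+C\gamma$. For large $\gamma$, we also have

$$
\langle u,\nabla_u\Theta\rangle+\langle\delta,\nabla_\delta\Theta\rangle
\ge2C_1\gamma(\|u\|-1)-(C+C_1\gamma)\|u\|-1\ge-B_0.
$$

Integrate the last inequality along rays, and fix $\gamma$ large enough. This gives

$$
\mathcal L\Theta\le-2B_0-8,\qquad
\Theta(tu,t\delta)\le\Theta(u,\delta)+B_0\log(1/t)\quad(0<t\le1).\tag{19}
$$

From now on, constants may depend on this fixed $\gamma$. The explicit form of $\Theta$ gives

$$
\begin{gathered}
-C\le\Theta+\log\|\delta\|\le C(1+\|u\|),\\
\|\partial_u^i\partial_\delta^l\Theta\|\le C\|\delta\|^{-l}\qquad(1\le i+l\le3).
\end{gathered}\tag{20}
$$

### C. The Discrete Recursion

In the first variant of (10), let $\hat u=u$. In the second, let $\hat u=u+\rho'q$ with $\rho'=\alpha/(\beta-\alpha)$. In both cases,

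$$
\hat u^{k+1}=(1-\alpha)\hat u^k+\alpha G_k(u^k)+\sqrt{2\alpha}\,Z^k.\tag{21}
$$

For $k\ge k_0$, write $\delta^k=\hat u'^k-\hat u^k$. We claim that

$$
\|\hat u^k-u^k\|\le C\rho,\qquad \|\delta u^k-\delta^k\|\le C\rho\|\delta^k\|.\tag{22}
$$

Only the second variant needs proof. The first bound follows from $\|q^k\|\le\sup\|G\|$. For the other, let $L_G$ be the Lipschitz constant of $G$. We show by induction that $\|\delta q^k\|\le4L_G\|\delta^k\|$. This holds at $k_0$, where $\delta q^{k_0}=0$. If it holds at $k$, then for small $\rho$ we have $\|\delta u^k\|\le2\|\delta^k\|$, and so

$$
\|\delta q^{k+1}\|\le4L_G(1-\beta/2)\|\delta^k\|,\qquad
\|\delta^{k+1}\|\ge(1-\alpha-2\alpha L_G)\|\delta^k\|\ge(1-\beta/2)\|\delta^k\|.
$$

This proves (22). The last inequality holds in both variants, so $\delta^k\ne0$.

Write $(\hat u^{k+1},\delta^{k+1})=(1-\alpha)(\hat u^k+\Delta_1,\ \delta^k+\Delta_2)$, where

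$$
\Delta_1=\frac{\alpha G_k(u^k)+\sqrt{2\alpha}Z^k}{1-\alpha},\qquad
\Delta_2=\frac{\alpha\big(G_k(u'^k)-G_k(u^k)\big)}{1-\alpha}.
$$

Let $I_k=\mathbf 1\{G_k\ne G\}$ and $\epsilon_k=\rho+I_k+\min\{1,\|\delta^k\|\}$. By (22) and the boundedness of the derivatives of $G$,

$$
\|G_k(u^k)-G(\hat u^k)\|\le C\epsilon_k,\qquad
\|G_k(u'^k)-G_k(u^k)-\nabla G(\hat u^k)\delta^k\|\le C\epsilon_k\|\delta^k\|.
$$

Put $X=\Theta(\hat u^k+\Delta_1,\delta^k+\Delta_2)-\Theta(\hat u^k,\delta^k)$, and let $\mathbb E_k$ denote expectation given the past. Taylor's formula and (20) give

$$
|X|\le C\sqrt\alpha(1+\|Z^k\|),\qquad
\mathbb E_kX\le\alpha\,\mathcal L\Theta(\hat u^k,\delta^k)+C\alpha(\epsilon_k+\sqrt\alpha).
$$

Hence $\mathbb E_ke^{\theta X}\le1+\theta\mathbb E_kX+C\theta^2\alpha$ for $\theta\le1$. Let $W^k=\exp(\theta\Theta(\hat u^k,\delta^k))$. By (19) and $\log\frac1{1-\alpha}\le2\alpha$,

$$
\mathbb E_kW^{k+1}\le W^k\exp\big(\theta\alpha[-8+C_2(\epsilon_k+\sqrt\alpha+\theta)]\big).
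$$

Fix small $\theta,c_1>0$ such that $C_2(\rho+c_1+\sqrt\alpha+\theta)\le1$ under (3). If $\|\delta^k\|\le c_1$, the bracket is at most $-7+C_2I_k$. Otherwise the bracket is at most $C$, and $W^k\le Ce^{C\|\hat u^k\|}$ by (20).

By (21), $\hat u^k$ is a bounded vector plus a centered Gaussian vector with covariance at most $2I$. Thus $\mathbb Ee^{C\|\hat u^k\|}$ is uniformly bounded, and

$$
\mathbb EW^{k+1}\le e^{\theta\alpha(-7+C_2I_k)}\,\mathbb EW^k+C\alpha.
$$

Take $\eta=1/C_2$. By (9), the product of these factors from $k$ to $K-1$ is at most $e^{-6\theta\alpha(K-k)}$. Since $K-k_0\ge K/3$,

$$
\mathbb EW^K\le Ce^{-2\theta\alpha K}\|\delta^{k_0}\|^{-\theta}+C\le C.
$$

Finally, $\|\delta u^K\|^{-\theta}\le CW^K$ by (20) and (22). ∎

## Appendix C: Proof of Theorem 2 and Corollary 2

### A. An Auxiliary Lemma

**Lemma 4.** Let $\{\bar e^k\}_{k\in\mathbb Z}$ be a stationary centered Gaussian sequence with $\mathbb E\|\bar e^k\|^2=\varrho^2>0$. Suppose that

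$$
\mathbb E\sup_{k\ge K/2}\|e^k-\bar e^k\|\le\eta\varrho/64.
$$

With probability at least $1/2$, the following holds for every $k\in[K/2,K)$: at most $\eta(K-k)$ indices $i\in[k,K)$ have $\|e^i\|<\eta\varrho/16$.

*Proof.* Diagonalizing the covariance gives $\mathbb E\exp(-t\|\bar e^k\|^2)\le(1+2t\varrho^2)^{-1/2}$. Markov's inequality with $t=(\eta\varrho/8)^{-2}$ yields

$$
\mathbb P(\|\bar e^k\|\le\eta\varrho/8)\le\eta/4.
$$

The maximal ergodic inequality [18] states that a stationary nonnegative sequence satisfies $\mathbb P(\sup_n\frac1n\sum_{i=1}^nX_i>\eta)\le\mathbb EX_1/\eta$. Apply it to $X_i=\mathbf 1\{\|\bar e^{K-i}\|\le\eta\varrho/8\}$. The exceptional probability is at most $1/4$. By Markov's inequality, the supremum in the hypothesis exceeds $\eta\varrho/16$ with probability at most $1/4$. Outside these two events, the conclusion holds. ∎

### B. Proof of Theorem 2

In (11), choose

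$$
J=\lfloor\min\{R,d/256\}\rfloor,\qquad s^2=\alpha\lambda/2,\qquad \vartheta=\eta w/128.
$$

Let $\psi_2=0$, and let $\psi_1$ have total variance $\sigma_y^2$. The block $x_0$ has dimension at least $d/2$, and

$$
c\min\{w,\sigma_x\sqrt\alpha\}\le s\sqrt J\le\min\{w,\sigma_x\sqrt\alpha\}.\tag{23}
$$

The map $y_2^*$ has Lipschitz constant at most $L_G+2s\sqrt J\sup\|G\|/\vartheta\le C$. Also $y^\diamond(x)=(x_0,0)$ and $V(x)=x$. Assumptions 1–3 therefore hold with $z^0=0$.

*The tracking error.* Put $e^k=y_1^k-x_0^k$. The pair $(x_0,e)$ evolves autonomously:

$$
x_0^{k+1}=(1-\alpha)x_0^k-\alpha\xi_0^k,\qquad
e^{k+1}=(1-\beta)e^k+\alpha x_0^k+\alpha\xi_0^k-\beta\psi_1^k.
$$

Extend the noise to negative times. The stationary solution $(\bar x_0,\bar e)$ has

$$
\begin{gathered}
\bar e^k=\sum_{i\ge0}\big[\alpha\pi_i\,\xi_0^{k-1-i}-\beta(1-\beta)^i\psi_1^{k-1-i}\big],\\
\pi_i=(1+\rho')(1-\beta)^i-\rho'(1-\alpha)^i.
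\end{gathered}
$$

For $i\le1/(2\beta)$, we have $(1-\beta)^i\ge1/2$ and $\pi_i\ge1/4$. In addition, $\sum_i\pi_i^2\le C/\beta$ and $\mathbb E\|\xi_0^k\|^2\ge\sigma_x^2/2$. Hence $\varrho:=\|\bar e^k\|_2$ satisfies $w/8\le\varrho\le Cw$.

Solving the noise-free recursion gives

$$
\|e^k-\bar e^k\|\le(1-\alpha)^k\big(\|\bar e^0\|+2\rho'\|\bar x_0^0\|\big).
$$

The last factor has mean at most $Cw$. For $k\ge K/2$, (3) gives $(1-\alpha)^k\le\sqrt\alpha$. Thus Lemma 4 applies, and $\vartheta\le\eta\varrho/16$.

*The chaotic blocks.* Let $\zeta$ vanish on $x_0$ and have norm $\|\zeta\|/\sqrt J$ on each other block. Both runs then have the same sequence $\{e^k\}$, and this sequence is independent of the noise on $x_1,\dots,x_J$. Condition on a realization for which the conclusion of Lemma 4 holds.

For each block, $u=x_i/s$ and $q=(y_2)_i/s$ follow the second variant of (10), with $G_k=\min\{1,\|e^k\|/\vartheta\}G$. Condition (9) holds with $k_0=j+1$. By (23) and (3), the displacement has norm

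$$
\frac{\alpha\|\zeta\|}{s\sqrt J}\ge\sqrt\alpha\,e^{-\alpha K}\ge e^{-2\alpha K}.
$$

Lemma 2 and the convexity of $t\mapsto t^{-\theta/2}$ give, conditionally,

$$
\mathbb E\Big(\frac{\|\delta x^K\|}{s\sqrt J}\Big)^{-\theta}
\le\frac1J\sum_{i=1}^J\mathbb E\|\delta x_i^K/s\|^{-\theta}\le C.
$$

Thus $\|\delta x^K\|\ge cs\sqrt J$ with conditional probability at least $3/4$, and with unconditional probability at least $3/8$. Together with (23), this proves (12).

*One system for infinitely many horizons.* Under (4), $J$ and $\rho$ are fixed. Let $s_l,\vartheta_l$ be the parameters for a horizon $K_l$. Choose $K_1<K_2<\cdots$ so that the intervals $[\vartheta_l/2,\,2\vartheta_l\log K_l]$ are disjoint and decrease to zero. Let $\chi_l$ be the trapezoidal function supported on the $l$th interval and equal to one on $[\vartheta_l,\vartheta_l\log K_l]$. Set

$$
y_2^*(x,y_1)=(1-\rho)\sum_l\chi_l(\|y_1-x_0\|)\big(s_lG(x_i/s_l)\big)_{i=1}^J.
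$$

The summands are uniformly Lipschitz and have disjoint supports. Hence $y_2^*$ is $C$-Lipschitz, and it vanishes when $y_1=x_0$.

At horizon $K_l$, each $e^k$ is centered Gaussian with $\|e^k\|_2\le C\vartheta_l$. Therefore $\max_{k\le K_l}\|e^k\|\le\vartheta_l\log K_l$, except with probability $O(K_le^{-c\log^2K_l})=o(1)$. On this event, no summand of index below $l$ is active. The rescaled maps $G_k$ then meet the bounds required in Lemma 2, and $G_k=G$ whenever $\|e^k\|\ge\vartheta_l$. The preceding argument gives probability at least $3/8-o(1)$ in (12). ∎

### C. Proof of Corollary 2

For quadratic $g$, the SOBA operators satisfy Assumptions 1 and 2. Part (i) follows from Theorem 3(b), and the upper bound in (ii) follows from Theorem 1.

For the lower bound, fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ outside $(-1,1)$. Put $s^2=\alpha/(2\operatorname{tr}Q^{-1})\le\alpha$ and $u=Q^{1/2}x/s$. Define

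$$
f(x,y_1)=\frac12\|x\|^2+\frac{s^2}{\gamma}\,\chi(y_1/s)\sum_i\cos(\gamma^2u_i),\qquad g=\frac12y_1^2.
$$

Then $F=\|x\|^2/2$, $|\nabla_{y_1}f|\le Cs$ and $\|\nabla^2f\|\le C$. Take $\Sigma=Q^{-1}/\operatorname{tr}Q^{-1}$, $\psi_1^k\sim\mathcal N(0,1)$, $\psi_2=0$ and $z^0=0$.

Here $v=x-s\gamma\chi(y_1/s)Q^{1/2}\sin(\gamma^2u)$. Thus $u$ follows the first variant of (10), with $G_k=\chi(y_1^k/s)G$.

The sequence $y_1$ is independent of $\xi$ and has stationary variance $\varrho^2=\beta/(2-\beta)$. It differs from its stationary version by $(1-\beta)^k|\bar y_1^0|$, so Lemma 4 applies. For small $\rho$, we have $s\le\sqrt{\rho\beta}\le\eta\varrho/16$. Hence (9) holds with $k_0=\lfloor K/2\rfloor+1$, with probability at least $1/2$.

Take $j=\lfloor K/2\rfloor$, and let $\zeta$ be a unit eigenvector for the largest eigenvalue of $Q$, which is at least one. The displacement of $u$ is at least $\sqrt\alpha$. Lemma 2 now gives $S_K\ge cs\ge c\sqrt\alpha$. ∎

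## Appendix D: Proof of Lemma 3 and Theorem 3

For two runs with common noise, Assumption 1 and (15) give

$$
\begin{aligned}
\|\delta x^{k+1}-\delta x^k\|&\le\ell\alpha(\|\delta x^k\|+|\delta y^k|),\\
|\delta y^{k+1}|&\le(1-\mu\beta/4)|\delta y^k|+C\beta\|\delta x^k\|.
\end{aligned}\tag{24}
$$

Let $D^k=D(z^k,z'^k)$ and $\tilde D^k=\|\delta x^k\|+(L\rho/4)|\delta y^k|$. Since $(L\rho/4)(\mu\beta/4)=\ell\alpha$,

$$
D^{k+1}\le(1+C\alpha)D^k,\qquad \tilde D^{k+1}\le(1+C\alpha)\tilde D^k.\tag{25}
$$

If the initial difference is $(\delta,0)$, it follows that, for $\alpha k\le2$,

$$
\|\delta z^k\|\le C\|\delta\|,\qquad \|\delta x^k-\delta\|\le C\alpha k\|\delta\|.\tag{26}
$$

Write $\mathcal U^k=\kappa(U(z^k)+U(z'^k))$ and $\varepsilon=\kappa w/\rho$.

### A. Proof of Lemma 3(a)

Since $\beta k\ge3\tau^2/\rho$, we have $e^{-c\beta k}\le C_\tau\rho^2$. Together with $T\le CU/\rho$ and (8), this gives

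$$
\|r(z^k)\|_2+\|r(z'^k)\|_2\le C_\tau\big(\rho U(z)+\rho U(z')+w\big)
=C_\tau\sqrt{\alpha\lambda}\,(\mathcal U^0+\varepsilon).\tag{27}
$$

Let $M_0=\lceil\tau^2/\alpha\rceil$. Define a third trajectory, starting at $\hat z^0=z$, by

$$
\hat x^i=x'^i-(1-i/M_0)_+\,\delta,\qquad \hat y^{i+1}=Y(\hat x^i,\hat y^i)-\beta\psi^i.
$$

By (15), $\|\hat z^i-z'^i\|\le C\|\delta\|$ for all $i$. From time $M_0$ on, the main components agree and the secondary difference contracts. As $k-M_0\ge\tau^2/\alpha$,

$$
\|r(\hat z^k)-r(z'^k)\|\le Ce^{-c\tau^2/\rho}\|\delta\|\le C_\tau\rho\|\delta\|.\tag{28}
$$

The trajectory $\hat z$ solves (1) with main noise $\xi^i+\omega^i$, where

$$
\omega^i=v(z'^i)-v(\hat z^i)-\mathbf 1\{i<M_0\}\frac{\delta}{\alpha M_0}.
$$

This shift depends only on the noise before time $i$, and $\|\omega^i\|\le C_\tau\|\delta\|$. Since $k\le2/\alpha$,

$$
\sum_{i<k}\langle\omega^i,\Sigma^{-1}\omega^i\rangle\le\Gamma:=\frac{C_\tau\|\delta\|^2}{\alpha\lambda}.
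$$

If $\Gamma>1$, then $\sqrt{\alpha\lambda}\le C_\tau\|\delta\|$, and (13) follows directly from (27).

Suppose $\Gamma\le1$, and define the probability density

$$
\Lambda=\exp\Big(-\sum_{i<k}\langle\omega^i,\Sigma^{-1}\xi^i\rangle-\frac12\sum_{i<k}\langle\omega^i,\Sigma^{-1}\omega^i\rangle\Big).
$$

Completing the square at each step shows that, under $\Lambda\,d\mathbb P$, the sequence $(\xi^i+\omega^i,\psi^i)_{i<k}$ has the original noise law. Hence the law of $\hat z^k$ under $\Lambda\,d\mathbb P$ is that of $z^k$ under $\mathbb P$. The same computation gives $\mathbb E\Lambda^{-1}\le e^\Gamma$. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\|\mathbb Er(\hat z^k)-\mathbb Er(z^k)\|
&=\|\mathbb E[(1-\Lambda)r(\hat z^k)]\|\\
&\le\big(\mathbb E[\Lambda\|r(\hat z^k)\|^2]\big)^{1/2}\big(\mathbb E[(1-\Lambda)^2/\Lambda]\big)^{1/2}\\
&\le\|r(z^k)\|_2\,(e^\Gamma-1)^{1/2}\le\|r(z^k)\|_2\sqrt{2\Gamma}.
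\end{aligned}
$$

Combining this with (27) and (28) proves (13). ∎

### B. Proof of Lemma 3(b)

The matrix $\nabla_yh$ is block triangular, and its inverse has norm at most $C$. By the implicit function theorem, $y^\diamond$ and hence $r$ have $CH$-Lipschitz Jacobians.

Put $e^i=\delta y^i-\nabla y^\diamond(0)\delta x^i$. Both $h$ and $r$ vanish on the graph of $y^\diamond$. Their differentials at zero therefore map $\delta z^i$ to $\nabla_yh(0)e^i$ and $\nabla_yv(0)e^i$, respectively. By (15), $I-\beta\nabla_yh(0)$ has operator norm at most $1-\mu\beta/4$ for the norm $|\cdot|$.

Let $\nu^i=H(\|z^i\|+\|z'^i\|)$. Linearizing at zero and using (26), we obtain

$$
\begin{gathered}
|e^{i+1}|\le(1-\mu\beta/4)|e^i|+C(\alpha+\beta\nu^i)\|\delta\|,\\
\|r(z'^i)-r(z^i)\|\le C|e^i|+C\nu^i\|\delta\|.
\end{gathered}
$$

Since $\|z\|\le CU(z)/\rho$, (7) gives $\mathbb E\nu^i\le C(\mathcal U^0+\varepsilon)$. Also $|e^0|\le C\|\delta\|$ and $e^{-\mu\beta k/4}\le C_\tau\rho$. Summing the recursion proves (13). ∎

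### C. Proof of Theorem 3

In both cases, the hypotheses give $\kappa\alpha\le1$ and make $\varepsilon$ as small a constant as we wish. Let $M=\lceil\tau/\alpha\rceil$. We choose $\tau$ small first, and then $\rho$ small in terms of $\tau$. We may assume that $\mu\tau\le1$, that $\alpha\le\tau^2$, and that the growth factor in (25) over $M$ steps is at most $3/2$.

*Initial states that differ only in $y$.* Here $\tilde D^0=D^0/4$, so $\|\delta x^k\|\le3D^0/8$ for $k\le M$. By (24),

$$
L\rho|\delta y^M|\le(e^{-\mu\tau/(4\rho)}+C\rho)D^0\le D^0/8.
$$

Thus $D^M\le D^0/2$.

*Initial states that differ only in $x$, by $\delta$.* By (26),

$$
\|\delta x^M\|^2\le(1+C\tau^2)\|\delta\|^2-2\alpha\sum_{k<M}\langle\delta,\,v(z'^k)-v(z^k)\rangle.
$$

Strong monotonicity and (26) give $\langle\delta,V(x'^k)-V(x^k)\rangle\ge(\mu-C\tau)\|\delta\|^2$. The residual terms with $\alpha k<3\tau^2$ contribute at most $C\tau^2\|\delta\|^2$. Because $\delta$ is deterministic, Lemma 3 bounds the expectation of the remaining terms. Therefore

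$$
\mathbb E\|\delta x^M\|^2\le\big[1-2\mu\tau+C\tau^2+C_\tau(\rho+\mathcal U^0+\varepsilon)\big]\|\delta\|^2.
$$

Also $L\rho|\delta y^M|\le C\rho\|\delta\|$. After fixing $\tau$ and taking $\rho$ small, we get

$$
\|D^M\|_2\le\big[1-\mu\tau/2+C(\mathcal U^0+\varepsilon)\big]D^0.
$$

*General initial states.* Insert a run from $(x',y)$, which satisfies $U(x',y)\le C(U(z)+U(z'))$. The two initial distances add up to $D^0$, so the last bound holds in general by Minkowski's inequality. Square it when $\mathcal U^0+\varepsilon\le1$, and use $D^M\le2D^0$ otherwise. This gives

$$
\mathbb E(D^M)^2\le\big[1-\mu\tau/2+C_3(\mathcal U^0+\varepsilon)\big](D^0)^2.\tag{29}
$$

*Absorbing the dependence on the state.* By (7), $\|\mathcal U^M\|_p\le e^{-\mu\tau/4}\mathcal U^0+C_p\varepsilon$. The right side is at most $\max\{e^{-\mu\tau/8}\mathcal U^0,\ C'_p\varepsilon\}$. Fix $p\ge2$ with $e^{-\mu\tau p/8}\le1/16$. Then

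$$
4\,\mathbb E(\mathcal U^M)^p\le\tfrac14(\mathcal U^0)^p+C\varepsilon^p.\tag{30}
$$

Choose $B$ so that $C_3t\le\mu\tau/8+Bt^p/4$ for all $t\ge0$. From (29), (30) and $D^M\le2D^0$,

$$
\begin{aligned}
\mathbb E\big[(D^M)^2(1+B(\mathcal U^M)^p)\big]
&\le(D^0)^2\big[1-\tfrac38\mu\tau+C\varepsilon+\tfrac12B(\mathcal U^0)^p\big]\\
&\le(1-\mu\tau/4)(D^0)^2\big(1+B(\mathcal U^0)^p\big),
\end{aligned}
$$

provided $\varepsilon$ is small. Iterate over windows of length $M$ using the Markov property, and use (25) for the last incomplete window. This proves (14).

*Sensitivity.* After the change of $\xi^j$, we have $D^{j+1}\le\alpha$. By (7) and $\kappa\alpha\le1$,

$$
\|\mathcal U^{j+1}\|_p\le C\kappa(e^{-c\alpha j}+w/\rho+\alpha)\le C(1+\alpha^{-1}e^{-c\alpha j}).
$$

Applying (14) conditionally from time $j+1$ gives

$$
\mathbb E\|\delta x^K\|^2\le C\alpha^2\big(1+\alpha^{-p}e^{-c\alpha K}\big)\le C\alpha^2,
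$$

where the last step uses (3). ∎

## Appendix E: Proof of Proposition 1

Let $\bar y=\frac1N\sum_ny_n$ and $\hat x=x-\rho\bar y$. For $k>j$, put $\delta V^k=\nabla F(x'^k)-\nabla F(x^k)$. Then

$$
\delta\hat x^{k+1}=\delta\hat x^k-\alpha\,\delta V^k,\qquad
\delta\bar y^{k+1}=(1-\beta)\delta\bar y^k+\beta\,\delta V^k.
$$

Comparing $\nabla F(x'^k)$ with $\nabla F(x^k+\delta\hat x^k)$ gives

$$
\begin{aligned}
\|\delta\hat x^{k+1}\|&\le(1-\mu\alpha/2)\|\delta\hat x^k\|+\ell\alpha\rho\|\delta\bar y^k\|,\\
\|\delta\bar y^{k+1}\|&\le(1-\beta/2)\|\delta\bar y^k\|+\ell\beta\|\delta\hat x^k\|.
\end{aligned}
$$

The bounds $\|\delta\hat x^k\|\le\alpha$ and $\|\delta\bar y^k\|\le2\ell\alpha$ hold at $k=j+1$. They are preserved because $\rho\le\mu/(4\ell^2)$. Hence $\|\delta x^K\|\le\alpha+2\ell\rho\alpha\le2\alpha$. ∎
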